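# Beyond the Fisher Dimension: Universality of Sample Complexity in Well-Conditioned Gaussian Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Doan et al. (2026) proposed the Fisher dimension, the inverse square of the weakest edge partial correlation, as the parameter that determines the sample complexity of causal discovery. We determine which dependences on this parameter are possible. We consider standardized linear Gaussian models on $d$ nodes with Fisher dimension at most $F$ and correlation matrix within $\eta$ of the identity, where $\eta^{-2}\lesssim F\lesssim\eta^{-4}$. We ask how many samples distinguish a DAG from all non-equivalent DAGs in this class.

As $F\to\infty$ with $\eta=F^{-1/4}/10$, the answer for each DAG is infinite or of order $F^\alpha$. The exponents that occur are exactly $1$ and the rational numbers $\alpha\ge2$. For fixed $F$ and $\eta$, the graph alone can encode an arbitrary system of arithmetic equations. Consequently, finite sample complexities can be doubly exponential in $d$, and deciding finiteness is $\forall\mathbb R$-complete. Even given the true DAG and its exact parameters, it is NP-hard to tell whether $O(\log d)$ samples suffice or no finite number does. All our constructions have bounded degree.

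## 1. Introduction

Observational data from a linear Gaussian structural equation model (SEM) identify its DAG at best up to its Markov equivalence class (MEC). Some instances need far more data than others, and one would like a computable quantity that says how much. For undirected Gaussian models, the degree and the weakest edge partial correlation give the minimax answer (Misra et al., 2020).

Doan et al. (2026) propose an analogue for DAGs, the Fisher dimension $\mathcal F$. They show that order $\mathcal F$ samples are necessary and state that order $\mathcal F\log d$ suffice. Since $\mathcal F$ is bounded in well-conditioned models, they conclude that difficulty comes from parameters rather than structure. They ask for a graph-dependent factor to replace $\log d$.

Path cancellations invalidate the stated upper bound (Example 2.2). One could still hope that these are local accidents, so that the affected graphs can be listed, the others obey a fixed power law, and a corrected instance parameter can be computed efficiently. We show that there is no fixed power law, and that the other two hopes fail under standard complexity assumptions. This holds in a regime where the skeleton can be found by thresholding correlations.

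### 1.1. Our contributions

All results concern the class of Section 2.2, which bounds the Fisher dimension and the spectrum and places no further restriction on competing DAGs.

First, we classify the possible rates when $\eta$ shrinks as a suitable power of $F$ (Theorem 3.3). A finite sample complexity grows as $F^\alpha$. The exponent is $1$ for disjoint unions of cliques and is a rational number at least $2$ otherwise. Every such rational number occurs at bounded degree.

Second, we prove a quantitative universality theorem (Theorem 3.5). For every system of elementary arithmetic equations over $[1/2,2]$, there is a DAG of linear size whose distance from its competitors is the system's least residual divided by $F$, up to absolute constants.

Third, at constant $F$ and $\eta$, the largest finite sample complexity is doubly exponential, up to a logarithm in the top exponent (Theorem 4.1).

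Fourth, we show that the difficulty is hard to compute. Deciding whether a graph has finite sample complexity is $\forall\mathbb R$-complete (Theorem 5.1). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time function of a faithful instance approximates its sample complexity within a factor $2^{d/3}$ (Theorem 5.2).

### 1.2. Related Works

Finite-sample guarantees for general DAGs typically assume strong faithfulness (Kalisch & Bühlmann, 2007) or a beta-min condition over all orderings (van de Geer & Bühlmann, 2013). Near-cancellations obstruct uniform consistency (Robins et al., 2003) and can occupy much of the parameter space (Uhler et al., 2013).

The sharp rates in terms of edge strength that we know of have exponent $1$ or $2$ in our notation. They concern polytrees (Lou et al., 2021) and equal noise variances (Gao et al., 2022; Daskalakis et al., 2025). Evans (2020) showed that Gaussian DAG models with a common skeleton are tangent at the identity, and our inequality $\alpha\ge2$ is his argument. He also found higher integer orders of contact for ancestral graphs. His orders measure the largest local distance between two models. Ours measure the smallest distance once weak edges are excluded.

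Encoding equations geometrically goes back to von Staudt and Mnëv (1988). Boege (2021) did this with lists of Gaussian conditional independence and dependence statements. Here the constraints must come from one DAG, every competing DAG must be controlled, and approximation errors must be preserved up to constants.

Our construction passes through zero patterns of orthogonal matrices, a subject studied by Đoković et al. (2009), among others. It borrows the dilation of Halmos (1950) and the doubling used to sign the hypercube in Huang (2019). Acyclicity is a classical source of hardness in finding a DAG (Chickering, 1996). In Theorem 5.2 the true DAG is already given.

## 2. Preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The letters $c,C,\Delta_0$ denote positive absolute constants unless stated otherwise, and $d\ge2$.

### 2.1. Linear Gaussian Structural Equation Models

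An SEM on a DAG $G$ has the form $X_j=\sum_{k\in\mathrm{Pa}(j)}\beta_{kj}X_k+\xi_j$, with independent $\xi_j\sim\mathcal N(0,\sigma_j^2)$. We scale the variables to unit variance, so the covariance $\Sigma$ is a correlation matrix. We use two standard identities:

$$\Sigma_{ij}=\sum_{k\in\mathrm{Pa}(j)}\beta_{kj}\Sigma_{ik}\quad\text{if $i$ precedes $j$ in a topological order},\tag{1}$$

$$(\Sigma^{-1})_{ij}=\sum_{k:\,i\to k\leftarrow j}\beta_{ik}\beta_{jk}/\sigma_k^2\quad\text{if $i\ne j$ are nonadjacent}.\tag{2}$$

Two DAGs are equivalent when they have the same skeleton and v-structures. Faithful parameters are dense for every DAG (Spirtes et al., 2001).

### 2.2. Fisher Dimension and the Model Class

The Fisher dimension is

$$\mathcal F(G,\Sigma)=\max_{i\to j}\ \rho_{ij\mid\mathrm{Pa}(j)\setminus\{i\}}^{-2}.$$

It is infinite if an edge coefficient vanishes, and zero if $G$ has no edges. Let $\mathcal M_G$ be the compact set of correlation matrices that are Markov to $G$ and satisfy

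$$\mathcal F(G,\Sigma)\le F,\qquad\|\Sigma-I\|\le\eta.$$

**Definition 2.1** (Admissible Pair). The pair $(F,\eta)$ is admissible if

$$K_0\,\eta^{-2}\le F\le10^{-4}\eta^{-4},$$

where $K_0\ge1$ is a sufficiently large absolute constant. We put $\epsilon=F^{-1/2}$ and $\kappa=\eta^2F$.

Up to constants, this is the whole range in which edges can exist and a single v-structure is identifiable. All partial correlations are at most $\eta$ in absolute value, so $F<\eta^{-2}$ permits no edges. If $F\ge16\eta^{-4}$, the model $1\to3\leftarrow2$ with coefficients $\eta/2$ also belongs to $\mathcal M_H$ for the complete DAG $H$ with order $3,1,2$.

### 2.3. Two-Layer DAGs

A zero pattern defines a *two-layer DAG*, with an edge from row $a$ to column $b$ at each nonzero position. Its *reversal* has every edge reversed. For a coefficient matrix $R$ with this pattern, the two DAGs have correlation matrices

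$$\Sigma^{\to}(R)=\begin{pmatrix}I&R\\R^\top&I+\operatorname{off}(R^\top R)\end{pmatrix},\qquad
\Sigma^{\leftarrow}(R)=\begin{pmatrix}I+\operatorname{off}(RR^\top)&R\\R^\top&I\end{pmatrix},\tag{3}$$

where $\operatorname{off}$ sets the diagonal to zero.

**Example 2.2.** For $R=t\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ with small $t\neq0$, the matrices in (3) coincide. Small perturbations give arbitrarily close faithful distributions with different MECs, while the degree, condition number and Fisher dimension stay bounded. So Theorem 3.4 of Doan et al. cannot hold as stated. Its proof treats the weakest edge partial correlation as a lower bound for every nonzero partial correlation that PC tests.

### 2.4. Arithmetic Systems

A *system* $\Phi$ is a list of equations of the forms

$$x=1,\qquad x=y,\qquad xy=z,\qquad x+y=z.$$

The variables within an equation are distinct, and each variable occurs in one to three equations. Both conventions can be met at linear cost by introducing copies $x=y$.

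Consider an assignment of nonzero real values. The *residual* of an equation is the absolute difference of its sides, divided by the largest absolute value of its terms. The residual of the assignment is the maximum over all equations. Let $g(\Phi)$ be the least residual of an assignment with values in $[1/2,2]$.

Deciding whether $g(\Phi)=0$ is complete for $\exists\mathbb R$, the existential theory of the reals (Abrahamsen et al., 2022, problem ETR-INV). The complementary class is $\forall\mathbb R$.

## 3. Sample Complexity and Main Results

### 3.1. Definition of Sample Complexity

**Definition 3.1.** A *rival* of $G$ is a matrix in $\mathcal M_H$ for some DAG $H$ on the same nodes that is not equivalent to $G$. Let $N(G)$ be the least sample size at which some test accepts with probability at least $2/3$ under every $\Sigma\in\mathcal M_G$, and with probability at most $1/3$ under every rival. Define $N(G,\Sigma)$ in the same way, requiring acceptance only under the given $\Sigma\in\mathcal M_G$. Either value may be infinite.

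Let $\gamma(G,\Sigma)$ be the least $\|\cdot\|_{\max}$-distance from $\Sigma$ to a rival. Let $\gamma(G)$ be its minimum over $\mathcal M_G$.

**Lemma 3.2.** *Let $(F,\eta)$ be admissible and $\mathcal M_G$ nonempty. For both the graph and the instance quantities,*

$$\frac{c}{d^2\gamma^2}\le N\le\frac{C\log d}{\gamma^2}.$$

*One estimator, which is not told $G$, returns the true MEC with probability at least $2/3$ at the sample size on the right.*

The proof is in Appendix A. The lower bound applies to any estimator that succeeds at both members of a closest pair. Thus $N$ also measures the difficulty of MEC recovery.

### 3.2. Classification of Rates

**Theorem 3.3** (Rates). *Fix a rational $\nu\in[1/4,1/2)$, put $\eta=F^{-\nu}/10$, and let $F\to\infty$.*

1. *For every DAG $G$, either $N(G)=\infty$ for all large $F$, or $N(G)\asymp F^{\alpha}$ for a rational $\alpha$. The implied constants depend on $G$ and $\nu$. In the first case put $\alpha=\infty$.*
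2. *If the skeleton is a disjoint union of cliques, then $\alpha=1$. Otherwise $\alpha\ge2$.*
3. *Every rational $\alpha\ge2$, and also $\alpha=\infty$, is attained by a two-layer DAG of maximum degree at most $\Delta_0$.*

*Proof Sketch.* By (3), a two-layer DAG is close to its reversal when its pattern supports a nearly orthogonal matrix. We build patterns on which orthogonality can be approached only by shrinking some entries, at a prescribed rate. See Appendix D for the full proof. □

*Remark* 3.4. In particular, there is no exponent $b$ for which a bound $N(G)\le f(G)F^b$ covers all graphs of finite sample complexity, whatever the graph-dependent factor $f$.

### 3.3. Universality

**Theorem 3.5** (Universality). *From a system $\Phi$ with $m$ equations, one can construct in polynomial time a two-layer DAG $G$ with $O(m)$ nodes and maximum degree at most $\Delta_0$ such that, for every admissible pair,*

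$$c\,\frac{g(\Phi)}{F}\le\gamma(G)\le C\,\frac{g(\Phi)}{F}.$$

*Hence*

$$\frac{cF^2}{d^2g(\Phi)^2}\le N(G)\le\frac{CF^2\log d}{g(\Phi)^2}.$$

*Proof Sketch.* We express the equations as orthogonality relations between sparse vectors. We complete these vectors to a sparse, nearly orthogonal matrix without creating much smaller entries. A doubling step leaves the reversal as the only competitor that can come close. See Appendices B–D. □

*Remark* 3.6 (Faithfulness). For the DAGs constructed in these two theorems, the lower bounds come from pairs of matrices that satisfy both defining inequalities of the class strictly. By density, those bounds persist when both hypotheses are restricted to faithful distributions.

## 4. Spectrally Well-Conditioned Regime

For a fixed admissible pair, every model in our class is spectrally well-conditioned in the sense of Doan et al. (Lemma A.1). The graph alone then produces the following range of difficulty.

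**Theorem 4.1** (Largest Finite Sample Complexity). *Fix a rational admissible pair. For every large $k$, there is a two-layer DAG with $O(k)$ nodes and maximum degree at most $\Delta_0$ such that*

$$2^{2^k}\le N(G)<\infty.$$

*Conversely, every DAG with $N(G)<\infty$ satisfies $N(G)\le2^{2^{O(d\log d)}}$, where the implied constant depends on $F$ and $\eta$.*

*Proof Sketch.* Apply Theorem 3.5 to repeated squaring. The converse follows from a separation bound for semialgebraic sets. See Appendix E. □

## 5. Computing the Sample Complexity

### 5.1. From the Graph

**Theorem 5.1.** *Fix a rational admissible pair. Deciding whether $N(G)<\infty$ is $\forall\mathbb R$-complete, even for two-layer DAGs of maximum degree at most $\Delta_0$.*

*Proof.* Hardness follows from Theorem 3.5. By compactness and Lemma 3.2, $N(G)=\infty$ exactly when $\mathcal M_G\cap\mathcal M_H\ne\varnothing$ for some non-equivalent $H$. A witness $(H,\Sigma)$ can be checked with polynomially many real arithmetic operations and comparisons. Problems with such witnesses lie in $\exists\mathbb R$ (Erickson et al., 2020). □

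### 5.2. From the Graph and Its Parameters

The Fisher dimension is computable in polynomial time from $(G,\Sigma)$. An accurate measure of difficulty cannot be expected to share this property.

**Theorem 5.2** (Instance Hardness). *Fix an admissible pair. The input is a DAG $G$ of maximum degree at most $15$, with rational SEM parameters whose correlation matrix $\Sigma$ lies in $\mathcal M_G$.*

1. *It is NP-hard to distinguish $N(G,\Sigma)=\infty$ from $N(G,\Sigma)\le CF^2\log d$.*
2. *For faithful inputs, distinguishing $N(G,\Sigma)\ge2^d$ from $N(G,\Sigma)\le CF^2\log d$ is NP-hard under randomized reductions.*

*Proof Sketch.* Each Boolean variable becomes a hypercube that can be reversed without changing the distribution. A falsified clause creates a directed cycle. A close rival therefore exists exactly when a formula has a second satisfying assignment. See Appendix F. □

## 6. Discussion and Outlook

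In the admissible regime, the Fisher dimension controls the recovery of the skeleton. Orientation is governed by polynomial equations among the edge coefficients, and bounded-degree graphs already express arbitrary systems of them. Efficiently computable instance parameters must therefore be sought for restricted graph families or typical parameters, or as one-sided bounds.

Our graphs are specially designed, and the degree bound $\Delta_0$ is large. We do not claim that they resemble the graphs met in applications. Open questions include the least degree at which universality appears, and whether the factor $\log d$ in Theorem 4.1 can be removed.

## Impact Statement

This work is theoretical. Its practical implication is that a small Fisher dimension does not by itself certify learned edge directions.

## References

- Abrahamsen, M., Adamaszek, A., and Miltzow, T. The art gallery problem is ∃R-complete. *J. ACM*, 2022.
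- Boege, T. Incidence geometry in the projective plane via almost-principal minors of symmetric matrices. arXiv:2103.02589, 2021.
- Chickering, D. M. Learning Bayesian networks is NP-complete. In *Learning from Data*, 1996.
- Daskalakis, C., Kandiros, V., and Yao, R. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.
- Doan, L., Nguyen, K., Nguyen, H., Mai, H., Ho, P., Duong, N., and Do, T. The Fisher dimension: Instance-dependent complexity for causal discovery. *ICML*, 2026.
- Đoković, D., Severini, S., and Szöllősi, F. Rational orthogonal versus real orthogonal. arXiv:0903.2853, 2009.
- Erickson, J., van der Hoog, I., and Miltzow, T. Smoothing the gap between NP and ∃R. *FOCS*, 2020.
- Evans, R. J. Model selection and local geometry. *Ann. Statist.*, 2020.
- Gao, M., Tai, W. M., and Aragam, B. Optimal estimation of Gaussian DAG models. *AISTATS*, 2022.
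- Halmos, P. R. Normal dilations and extensions of operators. *Summa Brasil. Math.*, 1950.
- Huang, H. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Ann. Math.*, 2019.
- Jeronimo, G., Perrucci, D., and Tsigaridas, E. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.*, 2013.
- Kalisch, M. and Bühlmann, P. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 2007.
- Lou, X., Hu, Y., and Li, X. Learning linear polytree structural equation models. arXiv:2107.10955, 2021.
- Misra, S., Vuffray, M., and Lokhov, A. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.
- Mnëv, N. E. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.
- Robins, J., Scheines, R., Spirtes, P., and Wasserman, L. Uniform consistency in causal inference. *Biometrika*, 2003.
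- Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2001.
- Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 2013.
- van de Geer, S. and Bühlmann, P. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.*, 2013.

## A. Basic Estimates

Throughout the appendices, $(F,\eta)$ is admissible. This gives

$$\eta^2\le\epsilon/100,\qquad\eta\le1/100,\qquad\epsilon\le\eta/\sqrt{K_0},\qquad\epsilon\le1/(100K_0).$$

**Lemma A.1.** *Let $\Sigma\in\mathcal M_G$.*

1. *Every $\rho_{ij\mid S}$, and every edge coefficient $\beta_{ij}$, is within $\epsilon/50$ of $\Sigma_{ij}$.*
2. *On edges, $|\Sigma_{ij}|$ and $|\beta_{ij}|$ are at least $0.9\epsilon$. On nonadjacent pairs, $|\Sigma_{ij}|\le\epsilon/50$.*
3. *Degrees are at most $2\kappa$, and noise variances lie in $[0.99,1]$. The absolute coefficients of the edges at any node sum to at most $0.03$. The absolute row sums of $\Sigma^{-1}$ are at most $2$.*

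*In particular, if $\Sigma'\in\mathcal M_H$ and $\|\Sigma-\Sigma'\|_{\max}\le\epsilon/2$, then $G$ and $H$ have the same skeleton.*

*Proof.* For $i,j\notin S$, possibly equal, the conditional covariance is

$$c_{ij}=\Sigma_{ij}-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Sj}.$$

The correction has absolute value at most $\zeta=\eta^2/(1-\eta)$. A partial correlation or an edge coefficient is such a $c_{ij}$ divided by a number in $[1-\zeta,1]$. It is therefore within $2\eta^2\le\epsilon/50$ of $\Sigma_{ij}$. This proves part 1 and the bound on noise variances.

Part 2 follows because each edge has a partial correlation of absolute value at least $\epsilon$, and each nonadjacent pair has one equal to zero.

Finally, $\sum_{j\ne i}\Sigma_{ij}^2\le\eta^2$ bounds the degree. Since $|\beta_{ij}|\le2|\Sigma_{ij}|$, it also bounds the sum of absolute coefficients at a node by $2\eta^2/(0.9\epsilon)\le0.03$. With $B=(\beta_{ij})$, we have $\Sigma^{-1}=(I-B)\operatorname{diag}(\sigma_j^{-2})(I-B)^\top$. Its absolute row sums are at most $1.03^2/0.99<2$. □

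*Proof of Lemma 3.2.* Let $\hat\Sigma$ be the sample second-moment matrix. By Bernstein's inequality and a union bound, $C\gamma^{-2}\log d$ samples put $\hat\Sigma$ at max-distance less than $\gamma/2$ from the truth with probability at least $2/3$.

The test accepts when $\hat\Sigma$ is at distance less than $\gamma/2$ from the null hypothesis. The estimator returns the MEC of a DAG $H$ for which $\mathcal M_H$ is closest to $\hat\Sigma$. Both are correct on this event.

For a closest pair $\Sigma,\Sigma'$, both spectra lie in $[0.99,1.01]$. The Kullback–Leibler divergence is therefore at most the squared Frobenius distance, which is at most $d^2\gamma^2$. Pinsker's inequality gives the lower bound. □

## B. Excluding All Rivals but the Reversal

For a symmetric matrix $Q$, put

$$\widehat Q=\begin{pmatrix}Q&I\\I&-Q\end{pmatrix},\qquad\text{so that}\qquad\widehat Q^2=\begin{pmatrix}Q^2+I&0\\0&Q^2+I\end{pmatrix}.\tag{4}$$

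**Lemma B.1.** *Suppose that the graph of $Q$ is connected and that $Q$ has a nonzero diagonal entry. Let $G$ be the two-layer DAG with the pattern of $\widehat Q$. If $\Sigma\in\mathcal M_G$, $\Sigma'\in\mathcal M_H$ and $\|\Sigma-\Sigma'\|_{\max}\le\epsilon^2/10$, then $H$ is $G$ or its reversal.*

*Proof.* The skeletons agree by Lemma A.1.

**Step 1: Squares.** Index the rows and columns of $\widehat Q$ by $(i,0)$ and $(i,1)$. Each ordered pair with $Q_{ij}\ne0$ gives a 4-cycle, called a *square*, on rows $(i,0),(j,1)$ and columns $(j,0),(i,1)$. Because the off-diagonal blocks are identities, opposite nodes of a square have no common neighbor outside it.

Every edge lies on a square. Squares with the same $i$, or the same $j$, share an edge. The assumptions make the bipartite row–column graph of $Q$ connected, so all squares are connected through shared edges. It suffices to show that $H$ orients each square entirely as $G$ does or entirely in reverse.

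**Step 2: One square.** Let the square have rows $a,a'$ and columns $b,b'$, with $a'$ before $a$ in a topological order of $H$. In $G$, we have $\Sigma_{aa'}=0$, and $\Sigma_{ka'}=0$ for every neighbor $k\notin\{b,b'\}$ of $a$. Identity (1) for $H$ and Lemma A.1 give

$$\Big|\sum_{k\in\mathrm{Pa}_H(a)\cap\{b,b'\}}\beta'_{ka}\Sigma'_{ka'}\Big|\le0.2\epsilon^2.$$

A single term has absolute value at least $0.81\epsilon^2$. So both or neither of $b,b'$ are parents of $a$.

If neither is, both come after $a$ and $a'$, and the square is oriented as in $G$.

Suppose both are. By (2), $(\Sigma^{-1})_{bb'}=0$. The identity $\Sigma'^{-1}-\Sigma^{-1}=\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}$ and the row-sum bounds give $|(\Sigma'^{-1})_{bb'}|\le0.4\epsilon^2$. By (2) for $H$, the nodes $b,b'$ cannot have exactly one common child. Hence $a'$ is also a child of both, and the square is reversed. □

The reversal is not equivalent to $G$, since every column node of $G$ has at least two nonadjacent parents.

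## C. From Equations to DAGs

In this appendix $\Psi$ is a system with $m$ equations, and a variable may occur in up to four of them.

### C.1. The Vectors

Give each variable $x$ two *core columns* $p_x,q_x$. The columns of an equation are those of its variables. We specify vectors by their supports, and declare certain pairs of vectors to be *tested*.

1. Each variable $x$ has two vectors $w_x,\bar w_x$ on $\{p_x,q_x\}$.

2. Each equation $e$ has two vectors $u_e,\bar u_e$ on all its columns. For each variable $x$ of $e$, the pairs $(u_e,w_x)$ and $(\bar u_e,\bar w_x)$ are tested.

3. Each equation $e$ has *links*, each tested against both $u_e$ and $\bar u_e$. Their supports are as follows.

| Equation | Supports of links |
|---|---|
| $x=1$ | $\{p_x,q_x\}$ |
| $x=y$ | $\{p_x,p_y\},\ \{q_x,q_y\}$ |
| $xy=z$ | $\{q_x,p_y\},\ \{q_y,q_z\},\ \{p_x,p_z\}$ |
| $x+y=z$ | $\{q_x,q_z\},\ \{q_y,q_z\}$ |

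4. An equation $e$ of the form $x+y=z$ also has a vector $s_e$ on $\{p_x,p_y,p_z\}$, tested against $u_e$. For each $b\in\{p_x,p_y\}$, it has two further vectors $\ell,\ell'$ on $\{b,p_z\}$. The pairs $(s_e,\ell)$, $(\ell,\ell')$ and $(\ell',\bar u_e)$ are tested.

5. *Ballast* vectors belong to no tested pair. There is one on the columns of each equation. There is also one on $\{q_x,q_{x'}\}$ for each pair of consecutive variables in a fixed ordering.

There are $O(m)$ vectors. Each support has size at most six and lies in the support of a ballast vector. Each column lies in $O(1)$ supports.

A *filling* assigns nonzero real entries to all supports. Its *defect* is the largest absolute inner product of a tested pair.

### C.2. Sparse Completion

**Lemma C.1.** *One can construct in polynomial time a symmetric zero pattern of order $O(m)$, with $O(1)$ nonzero positions per row, that satisfies the assumptions of Lemma B.1 and has the following properties.*

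1. *Its columns include the core columns. Each vector has its own row, with the prescribed support among the core columns. The rows of a tested pair share no other column.*
2. *Suppose a filling has defect $\delta$, ballast entries $1$, and all entries of absolute value in $[\tau,1]$. Then some symmetric $Q$ has exactly this pattern, has nonzero entries of absolute value in $[c\tau,1]$, and satisfies $\|Q^2-I\|_{\max}\le C\delta$.*

*Proof.* We build $Q$ from such a filling and check that its pattern does not depend on the filling.

**Step 1: Cancel untested overlaps.** For each untested pair $v,v'$ with overlapping core supports, add two columns used only by that pair. Give $v$ the entries $(1,1)$ and $v'$ the entries $(7,-7-\langle v,v'\rangle)$. Since $|\langle v,v'\rangle|\le6$, the new entries have absolute values in $[1,13]$. All untested pairs are now orthogonal.

We record two facts.

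- Every vector has an entry of absolute value at least $1$, because it is ballast or overlaps ballast.
- If columns $b\ne b'$ lie in a common support, some vector has $|v(b)v(b')|\ge\tau$. For two core columns, use ballast. Otherwise, one of the two entries has absolute value at least $1$.

**Step 2: Separate the scales.** Let $J$ be a large absolute constant. Multiply the vectors, one at a time, by factors from $\{4^{-J},4^{-J-1},\dots,4^{-2J}\}$. We require that whenever two vectors $v,v'$ share columns $b\ne b'$, the rescaled products $|v(b)v(b')|$ and $|v'(b)v'(b')|$ differ by a factor greater than $3$.

Each vector faces $O(1)$ requirements. Each requirement excludes at most one factor, because successive choices change the product by a factor of $16>9$. A valid choice therefore exists. For large $J$, all rows and columns also have Euclidean norm at most $1/2$.

**Step 3: Normalize.** Give each vector one private column, with the positive entry that makes its norm $1$. Let $M$ have these vectors as rows. Then $MM^\top=I+E$, where $E$ is supported on tested pairs and $\|E\|_{\max}\le\delta$.

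**Step 4: Dilate.** Put

$$Q=\begin{pmatrix}0&M\\M^\top&I-M^\top M\end{pmatrix},\qquad\text{so that}\qquad Q^2-I=\begin{pmatrix}E&-EM\\-M^\top E&M^\top EM\end{pmatrix}.$$

Sparsity gives $\|Q^2-I\|_{\max}\le C\delta$. All entries of $Q$ have absolute value at most $1$, and the nonzero entries of $M$ have absolute value at least $c\tau$.

An off-diagonal entry of $M^\top M$ is zero if no row contains both columns. Otherwise, Step 2 makes its absolute value at least half that of its largest term, which is at least $c\tau$. If one of the columns is private, there is only one term.

A diagonal entry of $I-M^\top M$ is at least $3/4$ at a non-private column. At a private column it equals the squared norm of the rest of that row, which is at least $c$ by Step 1.

The pattern thus depends only on the supports. Its graph is connected because of the ballast vectors, and property 1 holds by construction. □

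Let $G_\Psi$ be the two-layer DAG with the pattern of $\widehat Q$. It has $O(m)$ nodes and maximum degree at most an absolute constant $\Delta_0$.

### C.3. Transfer of Errors

**Proposition C.2.**

1. *If $\gamma(G_\Psi)\le h\epsilon^2$ with $0\le h\le c$, then $\Psi$ has an assignment with residual at most $Ch$ in which every variable satisfies $|x|\ge1/(2\kappa)$.*
2. *For each $L\ge1$ there is a constant $C_L$ with the following property. Let $\kappa\ge C_L$. Suppose an assignment has values in $[C_L/\kappa,L]$, has residual $h$, and satisfies exactly every equation that contains a value below $1/L$. Then $\mathcal M_{G_\Psi}$ is nonempty and $\gamma(G_\Psi)\le C_Lh\epsilon^2$.*

*Proof of part 1.* Take a closest pair $\Sigma,\Sigma'$. By Lemma B.1, $\Sigma'=\Sigma^{\leftarrow}(R)$, where $R$ has the pattern of $\widehat Q$ and its nonzero entries have absolute values in $[0.9\epsilon,\eta]$. Comparing upper left blocks in (3) gives $\|\operatorname{off}(RR^\top)\|_{\max}\le h\epsilon^2$. By Lemma C.1(1), the rows of $R$ provide a filling with defect at most $h\epsilon^2$.

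Write $A\approx B$ for $A/B=1+O(h)$. If a tested pair shares exactly the columns $b,b'$, then

$$v(b)/v(b')\approx-v'(b')/v'(b).\tag{5}$$

Assign to each variable the value

$$x=\frac{w_x(q_x)\,\bar w_x(p_x)}{w_x(p_x)\,\bar w_x(q_x)}.$$

Its absolute value is at least $(0.9\epsilon/\eta)^2\ge1/(2\kappa)$.

Fix an equation $e$ and put $t_b=u_e(b)/\bar u_e(b)$. By (5), $t_{p_x}/t_{q_x}\approx x$ for each variable of $e$, and $t_b\approx t_{b'}$ for each link on $\{b,b'\}$. The first three rows of the table then give $x\approx1$, $x\approx y$ and $xy\approx z$, respectively.

For an addition, put $k_b=s_e(b)\bar u_e(b)$. Applying (5) along $s_e,\ell,\ell',\bar u_e$ gives $k_{p_x}\approx k_{p_y}\approx-k_{p_z}$. The tested pair $(s_e,u_e)$ gives

$$|k_{p_x}t_{p_x}+k_{p_y}t_{p_y}+k_{p_z}t_{p_z}|\le h\epsilon^2\le2h\,|k_{p_z}t_{p_z}|.$$

Divide by $|k_{p_z}t_{q_z}|$ and use $t_{q_x}\approx t_{q_y}\approx t_{q_z}$. This yields $|x+y-z|\le Ch\max(|x|,|y|,|z|)$. □

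*Proof of part 2.* In each equation, put $(t_{p_x},t_{q_x})=(x,1)$ for each variable $x$. The one exception is the first factor of $xy=z$, for which we put $(t_{p_x},t_{q_x})=(xy,y)$. Fill the vectors by

$$u_e(b)=\sqrt{t_b},\qquad\bar u_e(b)=1/\sqrt{t_b},\qquad w_x=(1,-\sqrt x),\qquad\bar w_x=(\sqrt x,-1),$$

and give each link the entries $(1,-1)$. For an addition, put $s_e=(\sqrt x,\sqrt y,-\sqrt z)$. On $\{p_x,p_z\}$, put $\ell=(1/\sqrt x,1/\sqrt z)$ and $\ell'=(\sqrt x,-\sqrt z)$, and do the same for $y$.

Every tested inner product vanishes, with the following exceptions in violated equations. In an addition, $\langle s_e,u_e\rangle=x+y-z$. In each other type, one link has nonzero inner products with $u_e$ and $\bar u_e$. All these exceptions are $O_L(h)$.

Put $\tau=L^{-2}\sqrt{C_L/\kappa}$. Within any vector, the ratio of two absolute entries is at most $1/\tau$. Rescale each non-ballast vector so that its smallest absolute entry is $\tau$, and set the ballast entries to $1$.

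The vectors in the exceptional pairs had entries bounded above and below in terms of $L$, so they are rescaled by $O_L(\tau)$. The defect is therefore $O_L(h\tau^2)$.

Take $Q$ from Lemma C.1 and set $R=C(\epsilon/\tau)\widehat Q$, with $C$ large enough that every nonzero entry has absolute value at least $2\epsilon$. By sparsity,

$$\|R\|=O(\epsilon/\tau)=O\big(L^2\eta/\sqrt{C_L}\big)\le\eta/2$$

for large $C_L$. Both matrices in (3) are then within $\|R\|+\|R\|^2<\eta$ of the identity. Their edge partial correlations exceed $\epsilon$ in absolute value by Lemma A.1(1), whose proof uses only the spectral bound.

Hence $\Sigma^{\to}(R)\in\mathcal M_{G_\Psi}$, and $\Sigma^{\leftarrow}(R)$ is a rival. By (4), their distance is $\|\operatorname{off}(R^2)\|_{\max}=O_L(h\epsilon^2)$. □

## D. Full Proofs of Universality and the Classification of Rates

We first encode an equation $P(x)=P'(x)$ between nonzero polynomials with nonnegative integer coefficients. Evaluate both sides by additions and multiplications, with a new variable for each intermediate value, and equate the outputs. Chains of copies ensure that each input occurs once and each new variable at most three times. For positive inputs, exact evaluation satisfies every equation except possibly the last.

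Conversely, take an assignment with sufficiently small residual $h$. By induction along the evaluation, the variable representing a polynomial $f$ differs from $f(x)$ by $O(h)f(|x|)$, where $|x|$ is taken coordinatewise. Therefore

$$|P(x)-P'(x)|\le O(h)\,(P+P')(|x|).\tag{6}$$

The constants depend only on the chosen evaluations of $P$ and $P'$.

*Proof of Theorem 3.5.* For each variable $x$ of $\Phi$, add a new variable $s$ and encode

$$2x^2+2s^2+4=5x+4s,\qquad\text{that is,}\qquad(x-\tfrac12)(2-x)=(s-1)^2.$$

Call the resulting system $\Psi$, and let $G=G_\Psi$.

An optimal assignment of $\Phi$ extends to $\Psi$, with $s\in[1,7/4]$ and all new equations satisfied exactly. All values lie in $[1/L,L]$ for an absolute constant $L$. If $K_0\ge LC_L$, Proposition C.2(2) gives $\gamma(G)\le Cg(\Phi)\epsilon^2$.

For the other direction, put $h=\gamma(G)/\epsilon^2$. Since $g(\Phi)\le3$, we may assume that $h$ is below a small absolute constant. Proposition C.2(1) and (6) give an assignment with residual $O(h)$ and

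$$\big|(s-1)^2-(x-\tfrac12)(2-x)\big|\le Ch(1+x^2+s^2).$$

This first forces $|x|,|s|=O(1)$, and then puts $x$ within $O(h)$ of $[1/2,2]$. Moving each $x$ into that interval changes the residuals of $\Phi$ by $O(h)$. Thus $g(\Phi)\le Ch$. The bounds on $N(G)$ follow from Lemma 3.2. □

*Proof of Theorem 3.3.* Here $\kappa=F^{1-2\nu}/100\to\infty$, and the pair is admissible for large $F$.

**Step 1: The exponent exists.** Fix $G$ and let $A$ be the adjacency matrix of its skeleton. Setting all standardized coefficients to $2\epsilon$ gives

$$\Sigma=I+2\epsilon A+O_d(\epsilon^2),\tag{7}$$

which lies in $\mathcal M_G$ for large $F$. So $\mathcal M_G$ is nonempty, and $N(G)\asymp\gamma(G)^{-2}$ by Lemma 3.2.

By the Tarski–Seidenberg theorem, $F\mapsto\gamma(G)$ is semialgebraic. Its Puiseux expansion shows that it is eventually zero or asymptotic to a positive multiple of a rational power of $F$. This proves part 1.

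**Step 2: The gap between 1 and 2.** Suppose the skeleton is a disjoint union of cliques. Every rival then comes from a different skeleton, so $\gamma(G)\ge\epsilon/2$. Adding or deleting one edge in (7) gives $\gamma(G)=O_d(\epsilon)$. Hence $\alpha=1$.

Otherwise the skeleton has an induced path $i-k-j$. Orienting the skeleton by an order that begins with $k$, or by one that ends with $k$, gives two non-equivalent DAGs. One of them is not equivalent to $G$. Applying (7) to it and to $G$ gives $\gamma(G)=O_d(\epsilon^2)$, so $\alpha\ge2$.

**Step 3: Every exponent occurs.** Theorem 3.5 gives $\alpha=2$ when $g(\Phi)>0$ and $\alpha=\infty$ when $g(\Phi)=0$.

For the remaining values, fix positive integers $r,k$, on which constants may now depend. Let $P_+$ and $P_-$ be the even and odd parts of $(1+z)^r$, so that $P_+-P_-=(1-z)^r$. Let $\Psi$ encode

$$o=1,\qquad z+y=o,\qquad y'=y^k,\qquad P_+(z)=P_-(z),$$

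where $y'$ is the output of repeated multiplication by $y$.

Put $h=\gamma(G_\Psi)/\epsilon^2$. To bound $h$ from above, choose $L$ so that all values in the evaluation of $P_\pm$ lie in $[1/L,L]$ whenever $z\in[1/2,1]$. Set $y=(C_L/\kappa)^{1/k}$ and $z=1-y$, and evaluate exactly. Only the final equation $P_+=P_-$ is violated, and its residual is $O(y^r)$. For large $\kappa$, Proposition C.2(2) gives $h=O(\kappa^{-r/k})$.

In particular $h\to0$, so Proposition C.2(1) applies. By (6), its assignment satisfies

$$|1-z|^r\le Ch(1+|z|)^r.$$

It follows that $|1-z|=O(h^{1/r})$, then that $|y|=O(h^{1/r})$, and finally that $|y'|=O(h^{k/r})$. Since $|y'|\ge1/(2\kappa)$, we obtain $h\ge c\kappa^{-r/k}$.

Therefore

$$N(G_\Psi)\asymp F^2\kappa^{2r/k}\asymp F^{\,2+2(1-2\nu)r/k}.$$

As $r/k$ ranges over the positive rationals, this exponent takes every rational value greater than $2$. □

## E. Full Proof of the Doubly Exponential Bounds

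*Proof of Theorem 4.1.* Using copies and the equation $1+1=2$, write the following relations as a system $\Phi$ with $O(k)$ equations:

$$z_0+z_0=1,\qquad z_i+y_i=2,\quad z_iy_i=z_{i+1}\quad(0\le i<k),\qquad z_k=1.$$

All equations but the last force $z_i=1-2^{-2^i}$, with every value in $[1/2,2]$. Hence $0<g(\Phi)\le2^{-2^k}$. Theorem 3.5 gives

$$c\,2^{2^{k+1}}/k^2\le N(G)<\infty,$$

which proves the first claim.

For the converse we use Theorem 1 of Jeronimo et al. (2013). Let a subset of $\mathbb R^v$, with $v\ge2$, be defined by $q$ polynomial equations and weak inequalities. Suppose that these polynomials and an objective polynomial have integer coefficients bounded by $T$ and degrees bounded by an even integer $D$. Then a nonzero minimum of the objective over a compact connected component has absolute value at least

$$\big(2^{4-v/2}\max\{T,2v+2q\}\,D^v\big)^{-v2^vD^v}.$$

Take non-equivalent $G,H$ with nonempty, disjoint model sets. Use the coefficients and noise variances of both DAGs as variables. By Lemma A.1, there are $v=O(d)$ of them. The entries of $\Sigma$ and $\Sigma'$ are polynomials of degree at most $2d$ in these variables.

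Membership in $\mathcal M_G$ is expressed by unit diagonal, nonnegativity of all principal minors of $\eta I\pm(\Sigma-I)$, and the inequalities

$$F\,(\det\Sigma_{iS,jS})^2\ge\det\Sigma_{iS,iS}\,\det\Sigma_{jS,jS}$$

for each edge $i\to j$, where $S=\mathrm{Pa}(j)\setminus\{i\}$ and $iS=\{i\}\cup S$. The same holds for $H$.

The feasible set is compact, and after clearing denominators we have $D=O(d^2)$, $q=2^{O(d)}$ and $T=2^{\mathrm{poly}(d)}$. Minimizing the squared Frobenius distance gives $\gamma(G)\ge2^{-2^{O(d\log d)}}$ whenever $\gamma(G)>0$. Lemma 3.2 completes the proof. □

## F. Full Proof of Instance Hardness

*Proof of Theorem 5.2.*

**Step 1: The source problem.** We are given a CNF formula with nonempty clauses and at most three occurrences of each variable, together with a satisfying assignment $\pi_0$. Deciding whether it has a second satisfying assignment is NP-hard.

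To see this, start from any CNF formula and take a new variable $s$. Add $\neg s$ to every clause, and add the clause $s\vee\neg x$ for every original variable $x$. The all-false assignment satisfies the result, and the other solutions correspond to solutions of the original formula. Finally, replace repeated variables by copies joined in cycles of implications.

**Step 2: The graphs.** Give each Boolean variable a copy of the cube $\{0,1\}^{12}$. For each occurrence $o$ of that variable, choose an *entry* vertex $a_o$, even for a positive literal and odd for a negative one. Entries in the same cube can be chosen at pairwise distance at least $6$: take three vertices at pairwise distance $8$ and adjust their parities. Choose an *exit* vertex $a'_o$ at distance $2$ from $a_o$.

Order each clause cyclically, and let $o^-$ be the predecessor of $o$. Add nodes $w_o,z_o$ and the edges

$$z_o\to w_o,\qquad a'_{o^-}\to w_o,\qquad w_o\to v\quad\text{for $v=a_o$ and each cube neighbor $v$ of $a_o$}.$$

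For an assignment $\pi$, orient a cube from even to odd if its variable is true, and from odd to even otherwise. Call the resulting directed graph $G_\pi$. Its maximum degree is $15$, and different assignments give different v-structures.

If the literal $o$ is true, then $a_o$ is on the source side of its cube. Paths from $w_o$ within the cube then reach only the ball of radius $1$ about $a_o$, which contains no exit. If the literal is false, they reach the ball of radius $2$, whose only exit is $a'_o$. Every directed cycle passes through some $w_o$. Hence $G_\pi$ is acyclic exactly when $\pi$ satisfies the formula.

**Step 3: A common distribution.** Iterating (4) from the $1\times1$ zero matrix gives a symmetric signed adjacency matrix $W$ of the cube with $W^2=12I$. Fix a rational $t\in[2\epsilon,3\epsilon]$. For each cube, define

$$Y=X_{\mathrm{cube}}-t\sum_oX_{w_o}(I+W)e_{a_o},$$

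where the sum is over the occurrences of its variable and $e_a$ is a coordinate vector. Consider the quadratic form

$$q(X)=\sum_{\text{cubes}}Y^\top(I+tW)^{-1}Y+\sum_o\Big[X_{z_o}^2+\big(X_{w_o}-tX_{z_o}-tX_{a'_{o^-}}\big)^2\Big].$$

If $U$ is either parity class of a cube and $V$ is the other, then

$$Y^\top(I+tW)^{-1}Y=\|Y_U\|^2+\frac{\|Y_V-tW_{VU}Y_U\|^2}{1-12t^2}.$$

These are the squared structural residuals for the orientation $U\to V$, with coefficients $\pm t$ on the cube edges. The coefficients from $w_o$ are as follows.

- If $a_o\in U$, they are $t$ at $a_o$ and $\pm(t-t^2)$ at its neighbors.
- If $a_o\in V$, they are $t-12t^2$ at $a_o$ and $\pm t$ at its neighbors.

All other coefficients from $w_o$ vanish, in the second case because $W^2=12I$.

Thus the density proportional to $e^{-q/2}$ is an SEM on $G_\pi$ for every satisfying $\pi$. Its coefficients are $\pm t(1+O(t))$, and its noise variances are $1$ or $1-12t^2$. By bounded degree, its correlation matrix satisfies $\|\Sigma-I\|=O(t)$, and its edge partial correlations are $\pm t(1+O(t))$. For large $K_0$, it lies in every such $\mathcal M_{G_\pi}$, with a constant factor to spare in both inequalities.

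Output $G=G_{\pi_0}$ with these parameters. If a second satisfying assignment exists, then $\gamma(G,\Sigma)=0$.

**Step 4: A local rule for close rivals.** Suppose $\Sigma'\in\mathcal M_H$ and $\|\Sigma-\Sigma'\|_{\max}\le\epsilon^2/10$. The skeletons agree, and in both models all coefficients and off-diagonal entries are $O(\epsilon)$.

Identity (1) gives $\Sigma_{ij}=O(\epsilon^2)$ for nonadjacent pairs, and $\beta_{kj}=\Sigma_{kj}+O(\epsilon^2)$ on edges. If $i,j$ are nonadjacent and $i$ precedes $j$, a common neighbor is a parent of $j$ exactly when it is not a collider between them. Using (1) again,

$$\Sigma_{ij}=\sum_{k\text{ a non-collider common neighbor}}\Sigma_{ik}\Sigma_{kj}+O(\epsilon^3).$$

The same expansion holds for $(H,\Sigma')$. Each summand has absolute value at least $0.81\epsilon^2$, and $\epsilon$ is small when $K_0$ is large. Subtracting the two expansions gives the following rule:

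*No nonadjacent pair has exactly one common neighbor whose collider status differs between $G$ and $H$.*

**Step 5: Close rivals are satisfying assignments.** For each neighbor $v\ne z_o$ of $w_o$, the only common neighbor of $z_o$ and $v$ is $w_o$. The rule therefore preserves $z_o\to w_o\leftarrow a'_{o^-}$, and then every other edge direction at $w_o$.

Now take a two-dimensional face of a cube. The common neighbors of two opposite vertices are the other two vertices of the face, and possibly nodes $w_o$, whose status is unchanged. By the rule, opposite vertices either both change their collider status on the face or both keep it. They have equal status in $G$, and hence in $H$.

Since $H$ is acyclic, some vertex of the face is a collider, and so is its opposite. The face is therefore oriented from one parity class to the other. Faces connect all edges of a cube, so $H=G_\pi$ for some $\pi$. By Step 2, $\pi$ satisfies the formula.

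If $\pi_0$ is the only solution, it follows that $\gamma(G,\Sigma)\ge\epsilon^2/10$. Together with Step 3 and Lemma 3.2, this proves part 1.

**Step 6: Faithful inputs.** We may assume that $d$ is large in terms of $F$ and $\eta$. Add to each edge coefficient an independent uniform element of $\{j2^{-6d}:1\le j\le2^{3d}\}$.

There are at most $d^22^d$ triples $(i,j,S)$ that are d-connected in $G$. For each, the covariance minor with rows $iS$ and columns $jS$ is a polynomial of degree at most $2d^2$ in the coefficients. It is not identically zero, because faithful parameters exist and rescaling the variables gives them any prescribed noise variances. By the Schwartz–Zippel lemma, the perturbed model is faithful with probability at least $1-2d^42^{-2d}$.

The correlation matrix moves by $O(2^{-3d})$ and remains in $\mathcal M_G$. Its distance to the rivals is $O(2^{-3d})$ if a second solution exists, and at least $\epsilon^2/20$ otherwise. Lemma 3.2 proves part 2. □
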